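\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myremark}{Remark}
\newtheorem{myexample}{Example}
\newtheorem{myproblem}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ares}{\mathcal{A}_{\mathrm{Res}}}
\newcommand{\fin}{\hfill$\blacktriangle$}

\title{A Short Proof of the Curvature Bound for\\ Resilient Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors, features, and actuators often have to be chosen before it is known which of them will be lost. For monotone submodular objectives, Tzoumas, Gatsis, Jadbabaie, and Pappas gave a scalable algorithm for this task, with a curvature-dependent guarantee for every number of losses. In this paper, we give a short proof of their theorem from the definitions alone. The proof covers the greedy bound of Conforti and Cornu\'ejols, which the original analysis imports and which is known through linear programs or inductions over the greedy run. We obtain that bound by examining a single greedy step, namely one at which the marginal gains touch a geometric sequence lying below them. One further inequality accounts for the losses.
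\end{abstract}

\section{Introduction}

Designers of sensing, learning, and control systems face questions such as:
\begin{itemize}
\item \textit{(Sensing)} Which locations should be instrumented if some instruments will be jammed?
\item \textit{(Learning)} Which features should a predictor use if some will be missing at test time?
\end{itemize}
When nothing is known about the losses except their number, these questions lead to the problem
\begin{equation}\label{eq:problem}
\max_{\cA\subseteq\cV,\,|\cA|\le\alpha}\;\;\min_{\cB\subseteq\cA,\,|\cB|\le\beta}\; f(\cA\setminus\cB),
\end{equation}
with $f$ monotone and submodular. In words, we pick at most $\alpha$ elements and are scored on what remains once an adversary has deleted at most $\beta$ of them.

Problem~\eqref{eq:problem} goes back to Krause et al.~\cite{krause}. Orlin et al.~\cite{orlin} obtained constant-factor guarantees when $\beta$ is small relative to $\alpha$. Tzoumas et al.~\cite{tgjp} treated all $\beta\le\alpha$, with the approximation ratio
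\[
\max\Big(1-\kappa_f,\frac1{\beta+1}\Big)\frac{1-e^{-\kappa_f}}{\kappa_f},
\]
where $\kappa_f$ is the curvature of $f$. Their proof distinguishes cases according to the curvature and to the elements deleted. It derives the two terms of the maximum separately, the second by balancing two estimates over an auxiliary ratio, and it cites the last factor from Conforti and Cornu\'ejols~\cite[Theorem~5.4]{cc}. The result was extended to matroids in~\cite{matroid}, and a recent application to robot teams retains the case split on the deleted elements~\cite{hwang}.

For $\beta=0$, the ratio above is exactly that of Conforti and Cornu\'ejols, so a self-contained proof has to establish their bound. The obstacle there is the overlap between the greedy set and the optimal set. In~\cite{cc}, and later in~\cite{bian}, each overlap pattern gives a linear program, and the programs are then compared. Klimm and Knaack~\cite[Lemma~4]{klimm}, who allow knapsack constraints, carry the overlap through a backward induction. Neagu et al.~\cite[Lemma~5]{neagu}, who allow batches, solve a recursion for runs without overlap and add an induction for the other runs. The short recursion of Chen and Kuhnle~\cite{chen} needs a curvature parameter of at least $1$, and they refer to~\cite{cc} for smaller values.

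In this paper, we prove the theorem of~\cite{tgjp} at full strength, with the following simplifications:
\begin{itemize}
\item \textit{One greedy step.} We apply the basic greedy inequality once, at a step where the overlap is harmless. No linear program, recursion, or induction over the run is needed.
\item \textit{One removal inequality.} Both $1-\kappa_f$ and $1/(\beta+1)$ are read off from the same sum, whichever elements are deleted.
\item \textit{No imported results.} Besides the definitions, we use only a geometric sum, Bernoulli's inequality, and $1-x\le e^{-x}$.
\end{itemize}

\section{Resilient Submodular Maximization}

We fix notation and state the problem.

\textit{Notation:} For $f:2^\cV\to\mathbb{R}$, we write $f(\cY|\cX)$ for $f(\cX\cup\cY)-f(\cX)$, and we drop the braces around singletons.

\begin{mydef}[Monotonicity and submodularity]
A function $f:2^\cV\to\mathbb{R}$ is monotone if $f(\cX)\le f(\cY)$ whenever $\cX\subseteq\cY$. It is submodular if $f(v|\cX)\ge f(v|\cY)$ whenever $\cX\subseteq\cY$ and $v\notin\cY$.\fin
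\end{mydef}

In words, an extra element never hurts, and it helps a large set no more than it helps a subset.

\begin{myproblem}\label{pr:main}
Given a finite set $\cV$, a monotone submodular $f:2^\cV\to\mathbb{R}$ with $f(\emptyset)=0$, and integers $0\le\beta\le\alpha\le|\cV|$, solve~\eqref{eq:problem}. The optimal value is denoted by $f^\star$.\fin
\end{myproblem}

\section{The Algorithm and Its Guarantee}

We recall curvature, state the algorithm and theorem of~\cite{tgjp}, and then explain the idea of the new proof.

\subsection{Curvature}

\begin{mydef}[Curvature~\cite{cc}]
The curvature of the function $f$ in Problem~\ref{pr:main} is
\[
\kappa_f=1-\min_{v\in\cV:\,f(v)>0}\frac{f(v|\cV\setminus\{v\})}{f(v)}\in[0,1],
\]
with $\kappa_f=0$ if $f$ is identically zero.\fin
\end{mydef}

In words, no element can lose more than a fraction $\kappa_f$ of its individual value. Indeed, submodularity gives $(1-\kappa_f)f(v)\le f(v|\cX)\le f(v)$ for $v\notin\cX$. Adding the elements of $\cY$ to $\cX$ one at a time, we get for disjoint $\cX,\cY\subseteq\cV$ the standard inequalities
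\begin{align}
f(\cY|\cX)&\ge(1-\kappa_f)\sum_{y\in\cY}f(y),\label{eq:lower}\\
f(\cY|\cX)&\le\sum_{y\in\cY}f(y|\cX)\le\sum_{y\in\cY}f(y).\label{eq:upper}
\end{align}

\subsection{Algorithm and theorem}

Algorithm~\ref{alg:main} sets aside the $\beta$ individually best elements and spends the remaining budget on a greedy run that ignores them. Ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{The algorithm of Tzoumas et al.~\cite{tgjp}.}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cA_1\leftarrow$ a set of $\beta$ elements $v\in\cV$ with the largest $f(v)$
\STATE $\cA_2\leftarrow\emptyset$
\FOR{$j=0,\dots,\alpha-\beta-1$}
\STATE choose $a_j\in\cV\setminus(\cA_1\cup\cA_2)$ maximizing $f(a_j|\cA_2)$
\STATE $g_j\leftarrow f(a_j|\cA_2)$; \ $\cA_2\leftarrow\cA_2\cup\{a_j\}$
\ENDFOR
\RETURN $\Ares=\cA_1\cup\cA_2$
\end{algorithmic}
\end{algorithm}

Let $\phi(\kappa)=(1-e^{-\kappa})/\kappa$ for $\kappa>0$, and let $\phi(0)=1$. The following is~\cite[Theorem~1]{tgjp}. Our proof is in the appendix.

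\begin{mytheorem}\label{th:main}
On every instance of Problem~\ref{pr:main}:
\begin{enumerate}
\item The output of Algorithm~\ref{alg:main} satisfies $|\Ares|\le\alpha$, and for every $\cB\subseteq\Ares$ with $|\cB|\le\beta$,
\[
f(\Ares\setminus\cB)\ge\max\Big(1-\kappa_f,\frac1{\beta+1}\Big)\phi(\kappa_f)\,f^\star.
\]
In particular, $\Ares$ is optimal when $\kappa_f=0$.
\item Algorithm~\ref{alg:main} uses $O(|\cV|(\alpha-\beta))$ evaluations of $f$.\fin
\end{enumerate}
\end{mytheorem}

\begin{myremark}
If $\alpha=\beta$, then every feasible set can be deleted entirely, so $f^\star=0$ and any feasible output is optimal. As in~\cite{tgjp}, the count in part~2 is meant for $\alpha>\beta$. For $\alpha=\beta$, line~1 makes $|\cV|$ evaluations, which can be skipped.\fin
\end{myremark}

\subsection{Intuition behind the proof}

Put $k=\alpha-\beta$, and compare the greedy run with a set $\cO\subseteq\cV\setminus\cA_1$ of size at most $k$. At step $i$, the usual argument~\cite{nwf} bounds $f(\cO)$ by $g_0+\dots+g_{i-1}+kg_i$. Each earlier choice $a_j$ earns a discount on this bound:
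\begin{itemize}
\item if $a_j\notin\cO$, the discount is $(1-\kappa_f)g_j$, because $a_j$ still adds that much to $\cO$;
\item if $a_j\in\cO$, the discount is $g_i$, because one fewer element of $\cO$ is missing.
\end{itemize}
Discounts of the first kind lead to the ratio $\phi(\kappa_f)$. Those of the second kind can be much smaller, which is why the overlap is an obstacle.

We therefore raise a geometric sequence $h_j$ of ratio $1-\kappa_f/k$ until it first touches the gains $g_j$, and take $i$ to be the step of contact. Over the whole run, $h_j$ falls by at most a fraction $\kappa_f$. So at this step \emph{both} discounts are at least $(1-\kappa_f)h_j$, and the overlap pattern drops out. The surplus $g_j-h_j$ receives no discount and needs none, since the greedy set collects it in full.

\begin{myexample}
Let $\beta=0$ and $k=2$, and let $f$ be additive on two elements of values $3$ and $1$. Take $\cO=\cV$. At step $i=1$, a discount of the first kind would give the false bound $f(\cO)\le 2$. Our sequence is $h_0=h_1=1$, the contact is at $i=1$, and the discount $h_0$ gives the exact bound $f(\cO)\le3+2-1=4$.\fin
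\end{myexample}

\begin{myremark}[Sources of the ingredients]
The choice of $\cO$ below is the argument of~\cite[Lemma~2]{orlin}. The two discounts come from~\cite{cc}, and the geometric sequence is the sequence of gains in the tight example there. Giving both kinds of elements a common discount appears in~\cite[Lemma~3(ii)]{klimm}, with the smaller value $(1-\kappa_f)g_i$. Bounding the optimum at the best single step has a curvature-free precedent in Wolsey~\cite{wolsey}, and arguing at a point of contact is familiar from comparison principles. Letting the survivors of $\cA_1$ pay for the losses in $\cA_2$ is the idea of~\cite{tgjp}. Our contributions are the use of the contact step to eliminate the overlap, and the derivation of both removal bounds from one sum.\fin
\end{myremark}

\section{Concluding Remarks \& Future Work}

We reproved the guarantee of~\cite{tgjp}, including the bound of~\cite{cc} that it contains, by choosing one greedy step and making one exchange. It would be useful to know whether the same choice of step also shortens the analyses for knapsack constraints~\cite{klimm} and for batches~\cite{neagu}.

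\section*{Appendix: Proof of Theorem~\ref{th:main}}

\textit{Notation:} We write $\kappa=\kappa_f$ and $k=\alpha-\beta$. By Remark~1, we may assume $k\ge1$. The elements $a_j$ and gains $g_j$, for $0\le j<k$, are those of Algorithm~\ref{alg:main}. Note that $0\le g_j\le f(a_j)$ and $f(\cA_2)=\sum_{j<k}g_j$.

\subsection{Proof of the approximation performance}

By construction, $|\Ares|=\alpha$. Fix $\cB\subseteq\Ares$ with $|\cB|\le\beta$. We find a set $\cO\subseteq\cV\setminus\cA_1$ with $|\cO|\le k$ such that
\begin{align}
f(\cO)&\ge f^\star,\label{eq:one}\\
f(\cA_2)&\ge\phi(\kappa)f(\cO),\label{eq:two}\\
f(\Ares\setminus\cB)&\ge\max\Big(1-\kappa,\frac1{\beta+1}\Big)f(\cA_2).\label{eq:three}
\end{align}
Chaining these inequalities proves part~1. For $\kappa=0$ both factors equal $1$, which gives optimality.

\subsubsection{Proof of ineq.~\eqref{eq:one}}
Let $\cA^\star$ solve Problem~\ref{pr:main}. Delete $\min(\beta,|\cA^\star|)$ of its elements, including all of $\cA^\star\cap\cA_1$, and let $\cO$ be the remainder. Then $\cO$ avoids $\cA_1$ and has at most $k$ elements. The deletion is one that the adversary may make, so $f(\cO)\ge f^\star$.

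\subsubsection{Proof of ineq.~\eqref{eq:two}}
Put $q=1-\kappa/k$, with $q^0=1$; note that $q>0$ unless $k=1$. Choose $i\in\{0,\dots,k-1\}$ to minimize $g_i/q^i$, let $c\ge0$ be the minimum, and put $h_j=cq^j$. Then for all $0\le j<k$,
\begin{equation}\label{eq:contact}
g_j\ge h_j\qquad\text{and}\qquad g_i=h_i\ge(1-\kappa)h_j,
\end{equation}
the last because $q^i\ge1-i\kappa/k\ge1-\kappa$ and $h_j\le c$.

Let $\cP=\{a_0,\dots,a_{i-1}\}$. Every element of $\cO\setminus\cP$ was a candidate at step $i$, so its gain over $\cP$ is at most $g_i$. Hence ineqs.~\eqref{eq:lower} and~\eqref{eq:upper} give
\begin{align*}
f(\cO)+(1-\kappa)\sum_{a_j\in\cP\setminus\cO}g_j&\le f(\cO\cup\cP)\\
&\le f(\cP)+(k-|\cP\cap\cO|)\,g_i.
\end{align*}
Rearranging, and then applying~\eqref{eq:contact} to each subtracted term,
\begin{align}
f(\cO)&\le f(\cP)+kg_i-\!\!\sum_{a_j\in\cP\cap\cO}\!\!g_i-\!\!\sum_{a_j\in\cP\setminus\cO}\!\!(1-\kappa)g_j\nonumber\\
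&\le \sum_{j<i}g_j+kh_i-(1-\kappa)\sum_{j<i}h_j\nonumber\\
&=kc+\sum_{j<i}(g_j-h_j),\label{eq:key}
\end{align}
where the equality is the geometric sum $\kappa\sum_{j<i}h_j=k(c-h_i)$.

Now let $\rho=\frac1k\sum_{j<k}q^j\in(0,1]$, so that $\rho kc=\sum_{j<k}h_j$. Since every $g_j-h_j$ is non-negative, multiplying~\eqref{eq:key} by $\rho$ yields
\[
\rho f(\cO)\le\sum_{j<k}h_j+\sum_{j<k}(g_j-h_j)=f(\cA_2).
\]
Finally, $\rho=(1-q^k)/\kappa\ge\phi(\kappa)$ if $\kappa>0$, since $q^k\le e^{-\kappa}$, and $\rho=1=\phi(0)$ if $\kappa=0$.

\subsubsection{Proof of ineq.~\eqref{eq:three}}
Let $\cS_1=\cA_1\setminus\cB$, $\cS_2=\cA_2\setminus\cB$, and $\cS=\cS_1\cup\cS_2=\Ares\setminus\cB$. We have $|\cA_2\cap\cB|\le\beta-|\cA_1\cap\cB|=|\cS_1|$, and each element of $\cA_1$ has individual value at least that of each element of $\cA_2$. With ineq.~\eqref{eq:upper}, this gives
\[
f(\cA_2)\le f(\cS_2)+\!\!\sum_{v\in\cA_2\cap\cB}\!\!f(v)\le f(\cS_2)+\sum_{v\in\cS_1}f(v).
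\]
The right-hand side has at most $\beta+1$ terms, each at most $f(\cS)$ by monotonicity. Thus $f(\cA_2)\le(\beta+1)f(\cS)$. Multiplying the same bound by $1-\kappa$ and using ineq.~\eqref{eq:lower},
\[
(1-\kappa)f(\cA_2)\le f(\cS_2)+(1-\kappa)\sum_{v\in\cS_1}f(v)\le f(\cS).
\]

\subsection{Proof of the running time}

Line~1 evaluates $f$ on the $|\cV|$ singletons. Each of the $k$ iterations evaluates $f$ once per candidate, since $f(\cA_2)$ is already known. The total is at most $|\cV|(k+1)\le2|\cV|(\alpha-\beta)$.\hfill$\blacksquare$

\end{document}
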